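\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath, amssymb}
\usepackage{mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\Pb{\mathbf{P}}
\def\Ex{\mathbf{E}}
\def\1{\mathbf{1}}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{{\rm d}}
\newcommand{\sinc}{\operatorname{sinc}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\eop}{\hfill$\square$\medskip}
\let\scr\mathscr

\begin{document}
\title{On Exact Tests for Poisson Process with Shift and Scale Parameters:
Existence, a Counterexample and a Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study goodness of fit tests for $n$ Poisson processes with intensity
$\lambda_0((t-\alpha)/\beta)$, where $\lambda_0$ is known and integrable. The
Cram\'er--von Mises statistic of Dabye, Kutoyants and Tanguep is parameter
free only in the limit. Under the usual regularity conditions and a moment
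condition, we construct an asymptotically equivalent randomized statistic
which has the limit law exactly, for all $n,\alpha,\beta$. Without regularity,
a consistent randomized test of exact size exists whenever the distance between
two events has a finite moment of some nonzero order. No subexponential moment
of the logarithm of this distance is enough: we give intensities for which
every exact test has power equal to its size against a wrong amplitude.
Finally, for Gaussian $\lambda_0$, a bounded parameter rectangle and large $n$,
the least size error of a non-randomized test lies between $e^{-Cn^2}$ and
$e^{-cn^2}$.
\end{abstract}

\section{Introduction}

For i.i.d. observations from a shift and scale family, the Cram\'er--von Mises
(C-vM) statistic with equivariant estimators is more than {\it asymptotically
parameter free} (APF). By invariance, its law is free of the parameters for
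every sample size \cite{DJ48}. Hence there is an {\it exact} (or similar) test,
whose probability of rejection equals $\varepsilon$ on the whole null
hypothesis.

Dabye, Kutoyants and Tanguep \cite{DKT} obtained the APF property for Poisson
processes with intensity $\lambda_0\left(\frac{t-\alpha}{\beta}\right)$. This
family is not invariant under dilations, because $\beta$ determines both the
spread of the events and their mean number. One can condition on the number of
events and use an invariant statistic. The resulting test is exact, but it does
not notice when the intensity is multiplied by a constant. To detect such a
wrong amplitude one must compare the number of events with their spread, and it
is not clear that this can be done with exact size.

The general methods for removing parameters from goodness of fit tests for
point processes are asymptotic; see \cite{Kut14}, \cite{Kh20}, \cite{CKL}.
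Approximate co-sufficient sampling \cite{BJ22} bounds the size error but does
not remove it. Exact tests which use neither invariance nor conditioning were
constructed by Wijsman \cite{W58} and Linnik \cite{Lin68} in exponential
families with constrained natural parameters; see \cite{KM13} for the related
problem of the Nile. For a general $\lambda_0$ our model is not an exponential
family, and we know of no earlier exact test for it which detects the amplitude.

We describe how far the APF property can be improved in this direction.
Theorem~\ref{T1} shows that in the regular case, with randomization, the limit
law of \cite{DKT} can be attained for every $n$ with no loss of asymptotic local
power. Theorem~\ref{T2} gives a moment condition for the existence of exact
consistent tests, and examples which show that it is sharp. The intensities in
these examples are necessarily unbounded and heavy-tailed. Theorem~\ref{T3}
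shows that for Gaussian $\lambda_0$ randomization cannot be avoided, even on a
bounded parameter set, and that the logarithm of the least size error without
it is of order $-n^2$. Our main tool is an identity between the
observations with $j$ and with $j+1$ events. It is exact for every $n$, and in
the limit it becomes Stein's identity for the normal law.

\section{Statement of the problem and auxiliary results}

The data $X^n=(X_1,\ldots,X_n)$ are independent Poisson processes on $\R$ with
a common intensity $\lambda$, where $0<\int\lambda<\infty$. A function
$\lambda_0\geq0$ with $0<m=\int\lambda_0<\infty$ is given. We test
$$
{\scr H}_0:\quad \lambda(t)=\lambda(\vartheta,t)\equiv
\lambda_0\left(\frac{t-\alpha}{\beta}\right)\quad\mbox{for some }
\vartheta=(\alpha,\beta)\in\Theta_\infty=\R\times(0,\infty).
$$
The alternative ${\scr H}_1$ consists of all other such intensities (up to
equality a.e.). It contains the {\it amplitude alternatives}
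$\rho\lambda(\vartheta,\cdot)$ with $\rho>0$, $\rho\neq1$, because the
normalized intensity determines $\vartheta$. Throughout,
$\varepsilon\in(0,1)$ is fixed and $\Theta=(a_1,a_2)\times(b_1,b_2)$ is a
bounded rectangle with $b_1>0$.

A {\it randomized} statistic is a function of $X^n$ and of independent
auxiliary variables with a known law. A test $\Psi$ is {\it exact} on a set of
parameters if $\Ex_\vartheta\Psi=\varepsilon$ on this set. A sequence of tests
is {\it consistent} if its power tends to 1 under every fixed alternative from
${\scr H}_1$.

Pool the events of all trajectories and list them in random order. Under
${\scr H}_0$ their number $N$ is Poisson with mean
$$
\mu=nm\beta,
$$
and they are $t_i=\alpha+\beta\xi_i$, $i\leq N$. Here $\xi_1,\xi_2,\ldots$ are
i.i.d., independent of $N$, with density $f=\lambda_0/m$ and distribution
function $F$. We put
$$
L=\ln|\xi_1-\xi_2|,\qquad
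W_n(h)=\frac1{\sqrt\mu}\Bigl(\sum_{i\leq N}h(\xi_i)-\mu\Ex h(\xi_1)\Bigr).
$$
Then $\Ex W_n(h)^2=\|h\|^2$, where $\|\cdot\|$ is the norm of $L_2(F)$.

Let $\hat\vartheta_n=(\hat\alpha_n,\hat\beta_n)$ be the maximum likelihood
estimator (MLE) over $\Theta$, let $\Lambda(\vartheta,\cdot)$ be the mean
function, and let $\hat\Lambda_n=(X_1+\dots+X_n)/n$. The statistic of
\cite{DKT} is
$$
\hat\Delta_n=\frac{n}{\hat\beta_n^2}\int_\R
\left[\hat\Lambda_n(t)-\Lambda(\hat\vartheta_n,t)\right]^2
\lambda(\hat\vartheta_n,t)\,\dd t .
$$

{\it Conditions} ${\scr R}$

${\scr R}_1$. {\it The function $\lambda_0$ is positive and continuously
differentiable, and the vector
$\ell(s)=-\frac{\lambda_0'(s)}{\lambda_0(s)}(1,s)^\top$ satisfies
$\Ex|\ell(\xi_1)|^2<\infty$.}

${\scr R}_2$. {\it $\Ex|\xi_1|^\gamma<\infty$ for some $\gamma>0$.}

${\scr R}_3$. {\it For $\vartheta\in\Theta$, with
$I=\Ex\ell(\xi_1)\ell(\xi_1)^\top$,}
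$$
\sqrt\mu\,\beta^{-1}(\hat\vartheta_n-\vartheta)=I^{-1}W_n(\ell)+o_P(1).
$$

The matrix $I$ is invertible, since $(c_1+c_2s)f'(s)\equiv0$ forces
$c_1=c_2=0$. In \cite{DKT}, ${\scr R}_2$ is assumed with $\gamma=2$. Condition
${\scr R}_3$ is the usual expansion of the MLE in a regular model (see
\cite{Kut98}, Chapter 2). We use it only for the comparison with
$\hat\Delta_n$. By ${\scr R}_1$ the derivative $f'$ is integrable, so $f$ is
bounded and $\Ex|\xi_1-\xi_2|^{-1/2}<\infty$. With ${\scr R}_2$ this gives
\begin{equation}\label{cramer}
\Ex e^{\gamma|L|}<\infty\quad\mbox{for some }\gamma>0 .
\end{equation}

The orthogonal complement of the components of $\ell$ in $L_2(F)$ has finite
codimension. Hence it has an orthonormal basis
$h_1,h_2,\ldots\in C_c^\infty(\R)$. Put
$$
H_i(s)=\int_{-\infty}^sh_i\,\dd F,\qquad
\Delta_0=m^2\Bigl\|\sum_{i\geq1}w_iH_i\Bigr\|^2,
$$
where the $w_i$ are independent standard normal. The series converges because
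$\sum_iH_i(s)^2\leq1$. As $\Delta_0$ is a weighted sum of $\chi^2$ variables,
$Q(x)=\Pb(\Delta_0>x)$ is continuous and strictly decreasing on $[0,\infty)$.
The proof of the next lemma shows that $\Delta_0$ is the limit in law of
$\hat\Delta_n$. Thus the test of \cite{DKT} is
$$
\hat\Psi_n=\1_{\{\hat\Delta_n>c_\varepsilon\}},\qquad
Q(c_\varepsilon)=\varepsilon .
$$

\begin{lemma}\label{L1}
Assume ${\scr R}$ and let $\vartheta\in\Theta$. Suppose that for each $n$ the
variables $W^*_{n,i}$, $i\geq1$, are independent standard normal, and that
$W^*_{n,i}-W_n(h_i)=o_P(1)$ for each $i$. Then
$\hat\Delta_n=m^2\|\sum_iW^*_{n,i}H_i\|^2+o_P(1)$.
\end{lemma}
{\bf Proof.} We linearize as in \cite{DKT}. With
$a=(\hat\alpha_n-\alpha)/\beta$ and $b=\hat\beta_n/\beta$,
\begin{align*}
\hat\Delta_n&=\frac{m^2}{b^2}\int_\R u_n(s)^2f\Bigl(\frac{s-a}{b}\Bigr)\dd s,\\
u_n(s)&=W_n(\1_{(-\infty,s]})-\sqrt\mu\,
\Bigl[bF\Bigl(\frac{s-a}{b}\Bigr)-F(s)\Bigr].
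\end{align*}
The gradient of the bracket in $(a,b)$ is $D((s-a)/b)$, where
$D(s)=\int_{-\infty}^s\ell\,\dd F$ is continuous and has finite limits at
$\pm\infty$. By ${\scr R}_3$ we get $\sup_s|u_n(s)-U_n(s)|=o_P(1)$, where
$$
U_n(s)=W_n\bigl(\1_{(-\infty,s]}-D(s)^\top I^{-1}\ell\bigr)
=\sum_iW_n(h_i)H_i(s).
$$
Doob's inequality gives $\sup_s|U_n(s)|=O_P(1)$, and $f((\cdot-a)/b)\to f$ in
$L_1$ in probability. So $\hat\Delta_n=m^2\|U_n\|^2+o_P(1)$. In each of the
series $\sum W_n(h_i)H_i$ and $\sum W^*_{n,i}H_i$, the part with $i>J$ has mean
squared norm $\sum_{i>J}\|H_i\|^2$. Let $n\to\infty$ and then $J\to\infty$.
\eop

We now introduce the exact identity. Let $Z$ be a random variable, which will be
the error of an equivariant estimator of $\ln\beta$. Call a pair of bounded
measurable functions $g^-,g^+$ {\it balanced} if
$$
\Ex g^-(x+Z)=e^x\,\Ex g^+(x+Z)\quad\mbox{for all }x\in\R .
$$
Let $N$ be Poisson with mean $\rho\mu$ and independent of $Y=\ln\mu+Z$. We have
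$(j+1)\Pb(N=j+1)=\rho\mu\Pb(N=j)$, the relation behind Chen's method
\cite{Ch75}. For a balanced pair it gives
\begin{equation}\label{id}
\Ex\left[\1_{\{N=j\}}g^-(Y)-(j+1)\1_{\{N=j+1\}}g^+(Y)\right]
=(1-\rho)\,\Pb(N=j)\,\Ex g^-(Y).
\end{equation}
For $\rho=1$ this is zero whatever the value of $\mu$.

\begin{lemma}\label{L2}
{\rm (a)} If $\Ex e^{|Z|}<\infty$ and $g$ is continuous with compact support,
then the following pair is balanced:
\begin{equation}\label{pair}
g^-(y)=\Ex\bigl[g(y+Z)e^{-Z}\bigr],\qquad g^+(y)=e^{-y}\,\Ex g(y+Z).
\end{equation}
{\rm (b)} If $\Ex e^{Z}<\infty$ or $\Ex e^{-Z}<\infty$, there is a balanced
pair with $\Ex g^-(x+Z)>0$ for all $x$.
\end{lemma}
{\bf Proof.} Let $Z'$ be an independent copy of $Z$.

(a) Both functions are bounded; for $g^+$ write $e^{-y}=e^{-(y+Z)}e^Z$. Both
sides of the balance equation equal $\Ex[g(x+Z+Z')e^{-Z}]$.

(b) Choose $\kappa=\pm1$ with $\Ex e^{\kappa Z}<\infty$. Let $g(y)=e^{-y^2}$,
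$\tilde g(y)=e^{-\kappa y}g(y)$ and
$$
g_1(y)=\Ex\bigl[g(y-Z)e^{\kappa Z}\bigr],\qquad
g_2(y)=\Ex\bigl[\tilde g(y+Z)e^{\kappa Z}\bigr].
$$
These functions are bounded and positive, and
$$
\Ex g_1(x+Z')=\Ex\bigl[g(x+Z'-Z)e^{\kappa Z}\bigr]=e^{\kappa x}\,\Ex g_2(x-Z).
$$
It remains to change the sign of $Z$ on the right. The function $g_2$ is the
convolution of a Gaussian with a finite measure, so
$g_2(y)=\int e^{iuy}\hat g_2(u)\dd u$ with $\hat g_2\in L_1$. Let $\varphi$ be
the characteristic function of $Z$ and put
$$
g_3(y)=\Re\int_\R e^{iuy}\,\hat g_2(u)\,
\frac{\overline{\varphi(u)}}{\varphi(u)}\,\dd u ,
$$
with the ratio set to 1 where $\varphi=0$. Then $g_3$ is bounded and
$\Ex g_3(x+Z)=\Ex g_2(x-Z)$. Take $(g^-,g^+)=(g_1,g_3)$ if $\kappa=1$, and
$(g_3,g_1)$ if $\kappa=-1$.
\eop

The next lemma does not use the conditions ${\scr R}$.

\begin{lemma}\label{L3}
Suppose that $\Ex|\xi_1-\xi_2|^\gamma<\infty$ for some $\gamma\neq0$. There are
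randomized statistics $P_n$ which are uniform on $(0,1)$ for all $n$ and all
$\vartheta\in\Theta_\infty$, and satisfy $n^2P_n=o_P(1)$ under every fixed
alternative.
\end{lemma}
{\bf Proof.} Let the first $\lfloor n/2\rfloor$ trajectories have $N'$ events
with empirical distribution function $\hat F$. Put
$$
d_n=\inf_{\vartheta\in\Theta_\infty}\sup_t
\Bigl|\hat F(t)-F\Bigl(\frac{t-\alpha}{\beta}\Bigr)\Bigr|,
$$
with $d_n=0$ if $N'=0$. Under ${\scr H}_0$ the law of $d_n$ given $N'$ is free
of $\vartheta$. So its randomized conditional $p$-value $P'$ is uniform. The
Dvoretzky--Kiefer--Wolfowitz inequality \cite{Ma90} gives
$P'\leq2\exp(-2N'd_n^2)$. Suppose that $\lambda$ is not proportional to any
$\lambda(\vartheta,\cdot)$. By the Glivenko--Cantelli theorem and the
convergence of types theorem, $d_n$ has a positive limit. Hence $P'$ is
exponentially small in $n$, with probability tending to 1.

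Now let $\lambda=\rho\lambda(\vartheta,\cdot)$. Fix an integer
$k\geq1/|\gamma|$ and consider one of the remaining trajectories. If it has at
least $2k$ events, list them in random order and compute
$$
Y=\ln m+\frac1k\sum_{i\leq k}\ln|t_{2i}-t_{2i-1}|=\ln(m\beta)+Z .
$$
Here $Z$ is an average of $k$ independent copies of $L$, so Lemma~\ref{L2}(b)
applies. Let $\psi$ be the statistic in the brackets of \eqref{id} for this
trajectory, with $j=2k$. It is bounded by a constant $C$, and its mean is zero
if and only if $\rho=1$. Toss a coin with probability of heads
$\frac12+\frac{\psi}{2C}$, and do the same for each remaining trajectory. The
coins are i.i.d., and they are fair if and only if $\rho=1$. The randomized
two-sided binomial $p$-value $P''$ is therefore uniform under ${\scr H}_0$. For
$\rho\neq1$ it is exponentially small, by Hoeffding's inequality. Since $P'$
and $P''$ are independent, we can take $P_n=1-(1-\min(P',P''))^2$.
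\eop

We also need two analytic facts. As usual, $C_0$ denotes the continuous
functions which vanish at infinity, with the uniform norm.

\begin{lemma}\label{L4}
Let $\zeta\sim{\cal N}(0,\sigma^2)$, $\sigma\geq0$, and
$A\sim{\cal N}(0,\tau^2)$, $\tau>0$. The functions $G(a)=\Ex g(a+\zeta)$ with
$g\in C_c^\infty(\R)$ are dense in $C_0(\R)$. The corresponding functions
$aG(a)-\tau^2G'(a)$ are dense in $\{w\in C_0(\R):\Ex w(A)=0\}$.
\end{lemma}
{\bf Proof.} The characteristic function of $\zeta$ is smooth and has no zeros,
so convolution with its law is injective on tempered distributions. Let $\nu$
be a finite signed measure. If $\nu$ annihilates all $G$, then $\nu=0$. If it
annihilates all $aG-\tau^2G'$, then $a\nu+\tau^2\nu'=0$, so $\nu$ is a multiple
of the law of $A$; this is Stein's characterization \cite{St72}. The
Hahn--Banach theorem gives both claims.
\eop

\begin{lemma}\label{L5}
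Let $E$ be entire and $|E(x+iy)|\leq M(y)$, where $M$ is locally bounded and
$\ln M(y)=o(y\ln y)$ as $y\to+\infty$. If $E(x)=O(e^x)$ as $x\to-\infty$, then
$E\equiv0$.
\end{lemma}
{\bf Proof.} For $z=x+iy$ with $y\geq0$ put $\omega=1-iz$ and
$$
E_1(z)=E(z)\exp\Bigl(-\frac z2-\frac{\omega\ln\omega}{2\pi}\Bigr).
$$
We have $\Re(\omega\ln\omega)\geq y\ln(1+y)-\pi|x|/2$. Therefore
$|E_1(z)|\leq Ce^{|z|}$, and $|E_1(x)|\leq Ce^{-|x|/4}$ on the real line. A
nonzero function which is holomorphic and of exponential type in the closed
upper half-plane, and bounded on $\R$, has
$\int\ln|E_1(x)|(1+x^2)^{-1}\dd x>-\infty$ (\cite{Bo54}, Chapter 6). Here this
integral is $-\infty$, so $E_1\equiv0$.
\eop

\section{Main results}

We begin with the regular case, where the limit law can be made exact.

\begin{theorem}\label{T1}
Under the conditions ${\scr R}$ there are randomized statistics $\Delta_n^*$
with the following properties.
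\begin{enumerate}
\item[\rm(i)] $\Delta_n^*$ has the law of $\Delta_0$ for every $n\geq1$ and
every $\vartheta\in\Theta_\infty$.
\item[\rm(ii)] $\Delta_n^*-\hat\Delta_n\to0$ in probability under every
$\vartheta\in\Theta$, and hence under all alternatives contiguous to it.
\item[\rm(iii)] $\Delta_n^*\to\infty$ in probability under every fixed
alternative from ${\scr H}_1$.
\end{enumerate}
Thus $\1_{\{\Delta_n^*>c_\varepsilon\}}$ is exact and consistent, and has the
same asymptotic local power as $\hat\Psi_n$.
\end{theorem}
{\bf Proof.} Fix $J$ and write $h=(h_1,\ldots,h_J)$. There are four steps.
\begin{description}
\item[A.] We express $W_n(h)$ through an invariant statistic and one scalar
statistic, which compares the number of events with their spread.
\item[B.] We approximate centered functions of these statistics by statistics
whose mean is exactly zero.
\item[C.] We use them to draw an exactly Gaussian vector close to $W_n(h)$.
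\item[D.] We let $J$ grow and add consistency.
\end{description}

{\bf A.} Put $\bar h=\Ex h(\xi_1)$. After integration by parts, orthogonality
to $\ell$ reads $\Ex h'(\xi_1)=0$ and $\Ex\xi_1h'(\xi_1)=-\bar h$. For $k\geq2$
define
\begin{align*}
\ln\tilde\beta_k&=\frac1{\lfloor k/2\rfloor}\sum_{i\leq k/2}
\ln|t_{2i}-t_{2i-1}|-\Ex L,\qquad
\tilde\zeta_k=\sqrt k\,\ln(\tilde\beta_k/\beta),\\
\tilde\alpha_k&={\rm median}(t_1,\ldots,t_k)-\tilde\beta_kF^{-1}(1/2),\\
V_k&=\frac1{\sqrt k}\sum_{i\leq k}
\Bigl[h\Bigl(\frac{t_i-\tilde\alpha_k}{\tilde\beta_k}\Bigr)-\bar h\Bigr].
\end{align*}
Here $t_i=\alpha+\beta\xi_i$ for all $i$, observed or not. The variables $V_k$
and $\tilde\zeta_k$ are functions of $\xi_1,\ldots,\xi_k$ alone. Both estimators
are $\sqrt k$-consistent, so Taylor's formula gives
\begin{equation}\label{V}
V_k=S_k+\bar h\,\tilde\zeta_k+o_P(1),\qquad
S_k=k^{-1/2}\sum_{i\leq k}[h(\xi_i)-\bar h].
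\end{equation}
Hence $(V_k,\tilde\zeta_k)$ converges in law to a centered Gaussian vector
$(V,\tilde\zeta)$. Choose ${\bf b}\in\R^J$ such that
$\zeta=\tilde\zeta-\langle{\bf b},V\rangle$ is independent of $V$, and let
$\sigma^2=\Ex\zeta^2$.

Let $D_k$ be $\langle{\bf b},V_k\rangle$ truncated at the levels $\pm M_k$. For
a fixed level, the limit of $\Ex e^{4|D_k|}$ is at most
$\Ex e^{4|\langle{\bf b},V\rangle|}$. So we can let $M_k\to\infty$ slowly enough
to keep $\Ex e^{4|D_k|}$ bounded. By \eqref{cramer},
$\Ex e^{4|\tilde\zeta_k|}$ is bounded for large $k$. Thus
$\zeta_k=\tilde\zeta_k-D_k$ satisfies
\begin{equation}\label{zeta}
(V_k,\zeta_k)\Longrightarrow(V,\zeta),\qquad
\limsup_{k\to\infty}\Ex e^{2|\zeta_k|}<\infty .
\end{equation}
Now put
$$
Y_k=\ln(nm\tilde\beta_k)-\frac{D_k}{\sqrt k}=\ln\mu+\frac{\zeta_k}{\sqrt k},
\qquad A_k=\sqrt k\,(Y_k-\ln N),
$$
with $A_k=0$ if $N=0$, and let $T_k=(V_k,A_k)$. The pair $(V_k,Y_k)$ is
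independent of $N$. It can be computed from the data when $N\geq k$.

Let $\mu\to\infty$ and let $k$ be non-random with $k/\mu\to1$. With
$\eta=(N-\mu)/\sqrt\mu$ we have $A_k=\zeta_k-\eta+o_P(1)$. Since
$\Ex|N-k|=o(\mu)$, we also have $W_n(h)=S_k+\bar h\eta+o_P(1)$. By \eqref{V},
\begin{equation}\label{BT}
W_n(h)=BT_k+o_P(1),\qquad T_k\Longrightarrow T=(V,A).
\end{equation}
Here $B$ is the linear map $(v,a)\mapsto v-\bar h\,(a+\langle{\bf b},v\rangle)$,
and $A\sim{\cal N}(0,1+\sigma^2)$ is independent of $V$. In particular, $BT$ is
a standard normal vector in $\R^J$.

\medskip
{\bf B.} For an integer $r\geq2$ let $\chi_r$ be the function which vanishes
outside $(r^4,(r+2)^4)$, equals 1 at $(r+1)^4$, and is linear on the two
intervals between these three points. Then $\sum_{r\geq r_0}\chi_r(j)\leq1$,
with equality for $j\geq(r_0+1)^4$, and $|\chi_r(j)-\chi_r(j-1)|\leq r^{-3}$.
In this step we write
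$$
k=r^4,\qquad s=\sqrt k=r^2,\qquad a=s(y-\ln j).
$$

Call a bounded function $\Phi$ on $\R^J\times\R$ {\it attainable} if for all
large $r$ there are bounded measurable functions $\psi_r(j,v,y)$, equal to zero
unless $r^4<j\leq(r+2)^4$, such that
\begin{align}
&\Ex\,\psi_r(N,V_k,Y_k)=0\quad\mbox{for all }\mu>0,\label{at1}\\
&\sup_{j,v,y}\left|\psi_r(j,v,y)-\chi_r(j)\Phi(v,a)\right|\longrightarrow0
\quad\mbox{as }r\to\infty.\label{at2}
\end{align}
The attainable functions form a linear space. By a diagonal choice of $\psi_r$,
this space is closed under uniform limits. We claim that
\begin{equation}\label{claim}
\mbox{every $\Phi\in C_0(\R^{J+1})$ with $\Ex\Phi(T)=0$ is attainable.}
\end{equation}

Take $g\in C_c^\infty(\R)$ and put $G(a)=\Ex g(a+\zeta)$. For $u\in C_0(\R^J)$
define
$$
\psi_r(j,v,y)=\chi_r(j)\,\Ex\left[\bigl(u(v)-u(V_k)\bigr)g(a+\zeta_k)\right].
$$
Let $(V_k',\zeta_k')$ be an independent copy of $(V_k,\zeta_k)$. Given $N=j$,
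the mean of $\psi_r(N,V_k,Y_k)$ is
$$
\chi_r(j)\,\Ex\left[\bigl(u(V_k')-u(V_k)\bigr)\,
g\bigl(s\ln(\mu/j)+\zeta_k'+\zeta_k\bigr)\right],
$$
which is zero by antisymmetry. Weak convergence is uniform over bounded
equicontinuous families of functions. So \eqref{zeta} and the independence of
$V$ and $\zeta$ give \eqref{at2} with $\Phi=(u(v)-\Ex u(V))G(a)$. By
Lemma~\ref{L4},
\begin{equation}\label{type1}
(u(v)-\Ex u(V))\,w(a)\quad\mbox{is attainable for all }w\in C_0(\R).
\end{equation}

Next let $g_j(y)=s\chi_r(j)g(s(y-\ln j))$, understood as zero when
$\chi_r(j)=0$. Let $g_j^\pm$ be the pair \eqref{pair} for $g_j$ and
$Z=\zeta_k/s$. This time define
$$
\psi_r(j,v,y)=g_j^-(y)-j\,g_{j-1}^+(y).
$$
Summing \eqref{id} over $j$, with $\rho=1$, gives \eqref{at1}. Put
$x=a+\zeta_k$ and $d=s\ln\frac{j}{j-1}$. Since
$je^{-y}=e^{-a/s}=e^{-x/s}e^{\zeta_k/s}$,
$$
\psi_r=s\,\Ex\left[\chi_r(j)\,g(x)\,e^{-\zeta_k/s}
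-\chi_r(j-1)\,g(x+d)\,e^{-x/s}\,e^{\zeta_k/s}\right].
$$
For $r^4<j\leq(r+2)^4$ we have uniformly $sd\to1$ and
$\chi_r(j-1)=\chi_r(j)+o(1/s)$. As $g$ has compact support,
$$
g(x+d)e^{-x/s}=g(x)+s^{-1}\bigl(g'(x)-xg(x)\bigr)+o(1/s)
$$
uniformly in $x\in\R$. Using the moment bound in \eqref{zeta} we obtain,
uniformly in $j$ and $y$,
\begin{align*}
\psi_r&=\chi_r(j)\,\Ex\left[-2s\sinh(\zeta_k/s)\,g(x)
+e^{\zeta_k/s}\bigl(xg(x)-g'(x)\bigr)\right]+o(1)\\
&=\chi_r(j)\,\Ex\left[-2\zeta_k\,g(x)+xg(x)-g'(x)\right]+o(1).
\end{align*}
As functions of $\zeta_k$, indexed by $a$, the last integrands are locally
equicontinuous and bounded by $C(1+|\zeta_k|)$. By \eqref{zeta} we may replace
$\zeta_k$ by $\zeta$, uniformly in $a$. Since
$\Ex\zeta g(a+\zeta)=\sigma^2G'(a)$, we get \eqref{at2} with
$$
\Phi=\Ex\left[(a-\zeta)g(a+\zeta)\right]-G'(a)=aG(a)-(1+\sigma^2)G'(a).
$$
This is the Stein operator of the law of $A$. By Lemma~\ref{L4},
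\begin{equation}\label{type2}
w(a)\quad\mbox{is attainable for all $w\in C_0(\R)$ with }\Ex w(A)=0 .
\end{equation}

The finite sums $\sum_iu_i(v)w_i(a)$ with $u_i,w_i\in C_0$ and mean zero are
dense in the class in \eqref{claim}. Such a sum equals
$\sum_i(u_i-\Ex u_i(V))w_i+\sum_i\Ex u_i(V)\,w_i$. So \eqref{type1} and
\eqref{type2} prove \eqref{claim}.

\medskip
{\bf C.} Fix $\delta\in(0,1/9)$. Using a partition of unity on a large ball,
choose continuous compactly supported functions $\phi_1,\ldots,\phi_K\geq0$ on
$\R^{J+1}$ such that $B$ maps each support to a set of diameter at most
$\delta$, and
$$
\phi=\sum_{i=1}^K\phi_i\leq1,\qquad p_i=\Ex\phi_i(T)>0,\qquad
p_0=1-\Ex\phi(T)\in(0,\delta).
$$
Put $\phi_0=1-\phi$. The functions $\Phi_i=(1-p_0)\phi_i-p_i\phi$,
$1\leq i\leq K$, have sum zero, and they are attainable by \eqref{claim}. Let
$\psi_{i,r}$ be the corresponding functions. Choose $r_0\geq2$ so that for
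$r\geq r_0$ all suprema in \eqref{at2} are at most
$\delta\min_{0\leq i\leq K}p_i/(2K)$. Define the statistics
$$
\Gamma_i=\sum_{r\geq r_0}\psi_{i,r}(N,V_{r^4},Y_{r^4})\quad(1\leq i\leq K),
\qquad \Gamma_0=-\sum_{i=1}^K\Gamma_i ,
$$
and put $\pi_i=p_i+(1-\delta)\Gamma_i$. Each sum over $r$ has at most two
nonzero terms, and these use only observed events. The terms are uniformly
bounded, so \eqref{at1} gives
\begin{equation}\label{exact}
\Ex_\vartheta\pi_i=p_i\quad\mbox{for all $n$ and all }
\vartheta\in\Theta_\infty .
\end{equation}
Clearly $\sum_{i=0}^K\pi_i=1$. By the choice of $r_0$ we have
$|\Gamma_0|\leq\delta p_0$, so $\pi_0\geq0$. For $i\geq1$ the same choice gives
\begin{equation}\label{pi}
\pi_i\geq(1-\delta)^2\sum_{r\geq r_0}\chi_r(N)\,\phi_i(T_{r^4})\geq0 .
\end{equation}

Draw an index $i$ with probability $\pi_i$. Then draw $T^*$ from the law
$p_i^{-1}\phi_i(t)\Pb(T\in\dd t)$, and put $W^*=BT^*$. By \eqref{exact}, $T^*$
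has the law of $T$. Hence {\it $W^*$ is exactly standard normal in $\R^J$ for
all $n$ and $\vartheta$}.

By \eqref{pi}, given the ordered data, we have $|W^*-BT_{r^4}|\leq\delta$ for
some $r$ with $\chi_r(N)>0$ with probability at least
$(1-\delta)^2\sum_{r\geq r_0}\chi_r(N)\phi(T_{r^4})$. Let $\mu\to\infty$. With
probability tending to 1, the weights $\chi_r(N)$ sum to 1 and vanish except
for the at most seven indices with $|r-\mu^{1/4}|\leq3$. For each of these,
\eqref{BT} holds and $\Ex[1-\phi(T_{r^4})]\to p_0<\delta$. Therefore
\begin{equation}\label{close}
\limsup_{\mu\to\infty}\Pb\left(|W^*-W_n(h)|>2\delta\right)
\leq1-(1-\delta)^2(1-7\delta)\leq9\delta .
\end{equation}

\medskip
{\bf D.} The probability in \eqref{close} depends on $n$ and $\vartheta$ only
through $\mu$. For $J\geq10$ take $\delta=1/J$. Choose $\mu_J\uparrow\infty$
such that this probability is at most $10/J$ for all $\mu\geq\mu_J$. For a
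given $n$, use the largest $J$ with $\mu_J\leq\sqrt n$, or $J=0$ if there is
none. Complete $W^*$ by independent standard normal variables to a sequence
$W^*_{n,i}$, $i\geq1$. Since $\mu=nm\beta\geq\sqrt n$ for large $n$,
Lemma~\ref{L1} applies. Thus
\begin{equation}\label{circ}
\Delta_n^\circ=m^2\Bigl\|\sum_iW^*_{n,i}H_i\Bigr\|^2
\end{equation}
satisfies (i) and (ii).

To obtain (iii), compute the statistic $P$ of Lemma~\ref{L3} from the first
$\lfloor\sqrt n\rfloor$ trajectories. Compute the statistic \eqref{circ} from
the others and call it $\Delta'$. Dropping $\lfloor\sqrt n\rfloor$ trajectories
changes each $W_n(h_i)$ by $o_P(1)$, so $\Delta'$ still satisfies (i) and (ii).
Define $\Delta_n^*$ by
$$
Q(\Delta_n^*)=\begin{cases}
n^{-1}Q(\Delta'),&P\leq n^{-1},\\
n^{-1}+(1-n^{-1})\,Q(\Delta'),&P>n^{-1}.
\end{cases}
$$
Under ${\scr H}_0$ the variables $P$ and $Q(\Delta')$ are independent and
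uniform. So $Q(\Delta_n^*)$ is uniform, and it is within $1/n$ of $Q(\Delta')$
with probability at least $1-1/n$. This gives (i) and (ii). Under a fixed
alternative, $Q(\Delta_n^*)\leq1/n$ with probability tending to 1, which gives
(iii).
\eop

Lemma~\ref{L3} requires no smoothness, only an exponential moment of $L$ on one
side. The next theorem shows that no subexponential moment can replace it, even
if it is imposed on both sides.

\begin{theorem}\label{T2}
{\rm (a)} Suppose that $\Ex e^{\gamma L}<\infty$ for some $\gamma\neq0$. This
holds, for example, if $\lambda_0$ is bounded or has a finite moment of positive
order. Then there is a consistent sequence of randomized tests which are exact
on $\Theta_\infty$.

{\rm (b)} Let $w\geq0$ be nondecreasing on $[0,\infty)$ with $w(x)=o(x)$ as
$x\to\infty$. There is an integrable $\lambda_0$, positive a.e. and real
analytic outside the origin, such that $\Ex e^{w(|L|)}<\infty$ and the following
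holds for every $n$. Every test which is exact on $\Theta$, randomized or not,
has power $\varepsilon$ against $\rho\lambda(\vartheta,\cdot)$ for all $\rho>0$
and $\vartheta\in\Theta$.
\end{theorem}
{\bf Proof.} For (a) take $\1_{\{P_n\leq\varepsilon\}}$ with $P_n$ from
Lemma~\ref{L3}.

For (b) we use a product of functions $\sinc z=z^{-1}\sin z$, as in Ingham
\cite{In34}. Let $v(x)=w(2x+1)+\sqrt x$ and
$x_j=\inf\{x\geq1:v(x)\geq j\}$. Since $v(x)=o(x)$, the numbers
$\omega_j=e/x_j$ are $o(1/j)$. Define the entire function
$$
q(z)=C\sinc^2(z)\prod_{j\geq1}\sinc^2(\omega_jz),
$$
with $C$ chosen so that $q$ is a probability density on $\R$, and put
$$
\lambda_0(t)=\frac{q(\ln|t|)}{2|t|}.
$$
Then $m=1$ and $\xi_i=\pm e^{\eta_i}$, where $\eta_i$ has density $q$ and the
sign is fair and independent of $\eta_i$.

We first check the moment. If $|x|\geq1$ and $j\leq v(|x|)$, then
$|\sinc(\omega_jx)|\leq1/e$. Hence $\Pb(|\eta_1|>x)\leq Ce^{-v(x)}$ for
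$x\geq1$. Let $x\geq4$. If $|\eta_1|,|\eta_2|\leq x/2$, then $L\leq x$. Also
$\lambda_0(t)\leq Ce^{x/2}$ for $|t|\geq e^{-x/2}$, so
$\Pb(L<-x,\,|\eta_1|\leq x/2)\leq Ce^{-x/2}$. Therefore
$$
\Pb(|L|>x)\leq Ce^{-w(x+1)-\sqrt{x/2}}+Ce^{-x/2}.
$$
So $\sum_je^{w(j+1)}\Pb(|L|>j)<\infty$, and $\Ex e^{w(|L|)}<\infty$.

Next we bound $q$ in the complex plane. The formula
$\sinc z=\frac12\int_{-1}^1e^{izu}\dd u$ gives
$|\sinc(x+iy)|\leq\exp\min(|y|,y^2)$. With Plancherel's theorem it also gives
$\int|\sinc(x+iy)|^2\dd x\leq\pi e^{2|y|}$. Hence
$$
\int_\R|q(x+iy)|\,\dd x\leq M(y)\equiv
C\exp\Bigl(2|y|+2\sum_j\min(\omega_j|y|,\omega_j^2y^2)\Bigr).
$$
Splitting the sum at $j=|y|$ and using $\omega_j=o(1/j)$, we find
$\ln M(y)=o(|y|\ln|y|)$.

Now let $\Psi$ be exact on $\Theta$. Fix $\alpha\in(a_1,a_2)$ and put
$x=\ln\beta$. Given $N=k$, the law of $X^n$ under
$\rho\lambda(\vartheta,\cdot)$ does not depend on $\rho$. Put
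$y_i=\ln|t_i-\alpha|$, and average $\Psi-\varepsilon$ over the signs, the
allocation of the events to the trajectories and the randomization. We get
$$
E_k(x)\equiv\Ex_\vartheta(\Psi-\varepsilon\,|\,N=k)
=\int_{\R^k}\psi_k(y_1,\ldots,y_k)\prod_{i=1}^kq(y_i-x)\,\dd y_1\cdots\dd y_k,
$$
where $|\psi_k|\leq1$. So $E_k$ extends to an entire function with
$|E_k(x+iy)|\leq M(y)^k$, and $|E_k|\leq1$ on $\R$. The series
$$
\sum_{k\geq0}\frac{(ne^z)^k}{k!}\,E_k(z)
$$
is therefore entire. By exactness it vanishes on $(\ln b_1,\ln b_2)$, and hence
everywhere. Suppose that some $E_k$ is not identically zero, and take the first
such $k$. Dividing the series by $e^{kx}$, we see that $E_k(x)=O(e^x)$ as
$x\to-\infty$. This contradicts Lemma~\ref{L5}. Thus the conditional
probability of rejection given $N$ is always $\varepsilon$, and the power is
$\varepsilon$ for every $\rho$.
\eop

In this example only exactness is obstructed. Since $\Ex L^2<\infty$, the
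statistic $\sqrt N\ln(nm\tilde\beta_N/N)$ has the limit law
${\cal N}(0,1+2\,{\rm Var}L)$ under ${\scr H}_0$, and it diverges under every
amplitude alternative.

We turn to non-randomized tests. Such a test is never exact on $\Theta_\infty$,
because $\Pb_\vartheta(N=0)\to1$ as $\beta\to0$. On $\Theta$ this argument is
not available, and the probability of the empty sample suggests a size error of
order $e^{-cn}$. For the Gaussian intensity the true order is different.

\begin{theorem}\label{T3}
Let $\lambda_0(t)=e^{-t^2/2}$. There are constants $c,C>0$, depending on
$\varepsilon$ and $\Theta$, such that for all large $n$:

{\rm (a)} every test $\Psi=\Psi(X^n)$ with values in $\{0,1\}$ satisfies
$$
\sup_{\vartheta\in\Theta}|\Ex_\vartheta\Psi-\varepsilon|\geq e^{-Cn^2};
$$

{\rm (b)} there is a test $\Psi_n=\Psi_n(X^n)$ with values in $\{0,1\}$ such that
$$
\varepsilon-e^{-cn^2}\leq\Ex_\vartheta\Psi_n\leq\varepsilon,\qquad
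\vartheta\in\Theta .
$$
Moreover, $\Pb_\vartheta(\Psi_n\neq\hat\Psi_n)\to0$ for every
$\vartheta\in\Theta$.
\end{theorem}
{\bf Proof.} (a) We continue the size analytically in the parameter, following
Linnik \cite{Lin68}. We then prove a lower bound of the kind found by
Cartwright \cite{Ca33} for functions of slow growth in a disc.

Fix $\alpha\in(a_1,a_2)$. Put $u=\mu^{-2}$ and
$\varepsilon_0=\min(\varepsilon,1-\varepsilon)$. The variables $nm(t_i-\alpha)$
are ${\cal N}(0,\mu^2)$, so
\begin{equation}\label{R}
R(u)\equiv e^\mu(\Ex_\vartheta\Psi-\varepsilon)
=\sum_{k\geq0}\frac{(2\pi)^{-k/2}}{k!}\int_{\R^k}\psi_k(y)\,e^{-u|y|^2/2}\,\dd y ,
\end{equation}
where $|\psi_k|\leq1$. The test is not randomized, so its value on the empty
sample gives $|\psi_0|\geq\varepsilon_0$. The series is holomorphic for
$\Re u>0$, and there
\begin{equation}\label{Rb}
|R(u)-\psi_0|\leq\exp\bigl((\Re u)^{-1/2}\bigr)-1 .
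\end{equation}
Choose $\kappa\in(0,1)$ with $e^{2\kappa}-1\leq\varepsilon_0/2$. For
$\Re z\geq1$ put
$$
u(z)=\frac{1}{\kappa^2(z+\sqrt z)},\qquad
\tilde R(z)=R(u(z))\,e^{-7z^{3/4}} .
$$
We have $\Re\sqrt z\geq\sqrt{|z|/2}$ and $|z+\sqrt z|\leq2|z|$. Hence
$$
(\Re u(z))^{-1/2}\leq\sqrt6\,|z|^{3/4}\leq7\Re z^{3/4}.
$$
By \eqref{Rb}, $|\tilde R|\leq1$ on this half-plane. Since
$u(2)^{-1/2}\leq2\kappa$, we also have $|\tilde R(2)|\geq c_1$, where
$c_1\in(0,1)$ depends only on $\varepsilon$.

Choose $0<x_1<x_2$ with $\kappa\sqrt{x_i}/m\in(b_1,b_2)$. For large $n$ each
point of the segment $\Sigma=[1+n^2x_1,1+n^2x_2]$ corresponds to some
$\beta\in(b_1,b_2)$. Let $\omega(z)$ be the harmonic measure of $[x_1,x_2]$ in
the domain $\{\Re z>0\}\setminus[x_1,x_2]$. After the change of variable
$z\mapsto(z-1)/n^2$, the two-constants theorem (the maximum principle for
$\ln|\tilde R|$) gives
$$
c_1\leq|\tilde R(2)|\leq\Bigl(\max_\Sigma|\tilde R|\Bigr)^{\omega(n^{-2})}.
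$$
Harnack's inequality in the disc $|z-x_1/2|<x_1/2$ gives
$\omega(n^{-2})\geq c_2n^{-2}$. So $\max_\Sigma|\tilde R|\geq c_1^{n^2/c_2}$. On
$\Sigma$ we have $|\Ex_\vartheta\Psi-\varepsilon|\geq e^{-nmb_2}|\tilde R|$,
and (a) follows.

(b) Let $\bar t$ be the mean of the events. With probability tending to 1 the
MLE is given by $\hat\alpha_n=\bar t$ and
$\hat\beta_n^3=\sum(t_i-\bar t)^2/(nm)$. From this ${\scr R}_3$ follows, with
$\ell(s)=(s,s^2)^\top$ and $I={\rm diag}(1,3)$. So the conditions ${\scr R}$
hold. Let $\phi^\circ=\Pb(\Delta_n^\circ>c_\varepsilon\,|\,X^n)$, with
$\Delta_n^\circ$ from \eqref{circ}. Then $\Ex_\vartheta\phi^\circ=\varepsilon$
and $\Ex_\vartheta|\phi^\circ-\hat\Psi_n|\to0$. On $\{N\leq3\}$ all $\Gamma_i$
vanish, so $\phi^\circ=\varepsilon$ there.

We first move the rejections from $\{N\leq2\}$ to $\{N=3\}$. For
$a\in\{-\frac12,0,\frac12\}$ let
$$
K_a(x)=\sum_{j\geq2}\frac{(-1)^j(2^j-2)}{j!\,\Gamma(j-a)}\,x^{j-a-1},
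\qquad x\geq0 .
$$
Termwise integration shows that its Laplace transform is $u^a(1-e^{-1/u})^2$.
The function $K_a$ is bounded near zero. It is also bounded at infinity, because
$$
K_a(x)=\frac{x^{-a-1}}{\Gamma(-a)}-2B_a(x)+2^{a+1}B_a(2x),\qquad
B_a(x)=x^{-\frac{a+1}2}J_{-a-1}(2\sqrt x),
$$
where $1/\Gamma(0)=0$ and the Bessel functions $J_\nu$ are bounded on
$[1,\infty)$. For $\tau>0$ put
$$
\psi(x)=6\varepsilon\Bigl[\tau^{3/2}K_{1/2}(\tau x)+\tau K_0(\tau x)
+\tfrac12\tau^{1/2}K_{-1/2}(\tau x)\Bigr].
$$
Fix $\tau$ so small that $|\psi|\leq\varepsilon_0$. The Laplace transform of
$\psi$ at $u=\mu^{-2}$ is
$6\varepsilon(\mu^{-1}+1+\mu/2)(1-e^{-\tau\mu^2})^2$.

Given $N=3$, the statistic $S=\frac12(nm)^2\sum(t_i-\bar t)^2$ is exponential
with mean $\mu^2$. Therefore
$$
\Ex_\vartheta\bigl[\1_{\{N=3\}}\psi(S)\bigr]
=\varepsilon\,\Pb_\vartheta(N\leq2)\,\bigl(1-e^{-\tau\mu^2}\bigr)^2 .
$$
Let $\phi=0$ on $\{N\leq2\}$, $\phi=\varepsilon+\psi(S)$ on $\{N=3\}$, and
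$\phi=\phi^\circ$ elsewhere. Then $0\leq\phi\leq1$ and
$$
\varepsilon-2e^{-\tau\mu^2}\leq\Ex_\vartheta\phi\leq\varepsilon,\qquad
\Ex_\vartheta|\phi-\hat\Psi_n|\longrightarrow0 .
$$

It remains to remove the randomization on $\{N\geq3\}$, by the standard use of
a continuous statistic (cf. \cite{DWW}). The statistic
${\cal T}=(N,\sum t_i,\sum t_i^2)$ is sufficient. Given ${\cal T}$ with
$N\geq3$, the vector of the residuals $t_i-\bar t$ is uniform on a sphere of
dimension $N-2\geq1$. The sum $\sum(t_i-\bar t)^3$ is a nonconstant polynomial
on this sphere, so its conditional law has no atoms. Its conditional probability
integral transform $U$ is a function of $X^n$ which is uniform given ${\cal T}$.

Put $p=\Ex(\phi\,|\,{\cal T})$ and $\hat p=\Ex(\hat\Psi_n\,|\,{\cal T})$. Let
$\Psi_n=0$ on $\{N\leq2\}$. On $\{N\geq3\}$ let
$$
\Psi_n=\max\bigl(\hat\Psi_n,\1_{\{U\leq x\}}\bigr)\ \mbox{ if }p\geq\hat p,
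\qquad
\Psi_n=\hat\Psi_n\1_{\{U>x\}}\ \mbox{ if }p<\hat p .
$$
Here $x=x({\cal T})$ is the least number in $[0,1]$ for which
$\Ex(\Psi_n\,|\,{\cal T})=p$; it exists by continuity in $x$. Then
$\Ex_\vartheta\Psi_n=\Ex_\vartheta\phi$ and
$$
\Pb_\vartheta(\Psi_n\neq\hat\Psi_n)=\Ex_\vartheta|p-\hat p|
\leq\Ex_\vartheta|\phi-\hat\Psi_n|\longrightarrow0 .
$$
Since $\mu\geq nmb_1$, this proves (b).
\eop

Theorem~\ref{T1} depends on the particular link between the scale and the mean
number of events, and not on regularity alone. Take the Gaussian $\lambda_0$ and
the null intensities $M(\beta)\lambda(\vartheta,\cdot)$, where $M>0$ is
infinitely differentiable and nowhere analytic. It may be arbitrarily close
to~1. Fix $\alpha$ and a test which is exact for this model on $\Theta$. Let
$\varepsilon+\pi(\rho,\beta)$ be its power at $\rho\lambda(\vartheta,\cdot)$. As
in \eqref{R}, $\pi$ is real analytic, and it vanishes on the graph
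$\rho=M(\beta)$. If $\pi\not\equiv0$, there is a least $j\geq1$ such that
$\partial_\rho^j\pi$ does not vanish identically on the graph. The implicit
function theorem, applied to $\partial_\rho^{j-1}\pi$, then makes $M$ analytic
near some point. Hence $\pi\equiv0$, and in this smooth model no exact test
detects the amplitude.

Several questions remain open. The proof of Theorem~\ref{T1} gives no rate for
$\Delta_n^*-\hat\Delta_n$, and we do not know whether ${\scr R}_2$ is needed
there. It would also be interesting to find the least size error of
non-randomized tests for intensities other than the Gaussian one.

\end{document}
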